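# Path-Length Bounds for the Player in Online Submodular Maximization

Claude

*Autonomous unpublished manuscript*

## Abstract

Tracking regret compares a player with a sequence of sets whose path-length is at most $P$, but it places no limit on the path-length of the player. In this paper, we ask how far the player has to move. For online submodular minimization over $n$ items and $T$ rounds, regret $\varepsilon T$ forces a path-length of $\Omega((n+P)/\varepsilon)$. We show that for unconstrained submodular maximization the dependence on $1/\varepsilon$ is only polylogarithmic, even at the exact optimal ratio $1/2$. We propose a polynomial-time algorithm with $1/2$-tracking regret $O(\varepsilon T+(n+P)\log^4(1/\varepsilon))$ and expected path-length $O((n+P)\log^5(1/\varepsilon))$. We also show that path-length $\Omega((n+P)\log(1/\varepsilon))$ is necessary. The main tool is a double greedy inequality whose surplus is linear, rather than quadratic, in the distance from the center of the cube.

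## 1 INTRODUCTION

In online submodular maximization, a player repeatedly selects a set $X_t\subseteq[n]$ and then learns a submodular reward function $f_t$. Matsuoka, Ito, and Ohsaka (2021) analyzed this game against moving comparators. For the unconstrained problem, their algorithm earns half the reward of any comparator sequence that makes $P$ insertions and deletions, up to an error of $\tilde O(\sqrt{nT(n+P)})$.

This comparison is asymmetric. The comparator makes $P$ changes, whereas the algorithm draws a new random set in every round and makes $\Theta(nT)$ changes. In applications, the player's changes are the ones that must be carried out.

**Example: Assortment Planning** A shop selects the products $X_t$ to display on day $t$. When the products are substitutes and stocking them is costly, profit is naturally modeled as submodular and nonmonotone. Suppose that a few changes per month would have followed demand well. The shop would like to compete with that plan without rearranging its shelves every day.

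We therefore ask: *can an efficient player track comparators of path-length $P$ while moving only about as much as they do?*

A reduction to the expert problem suggests a negative answer, because regret $\varepsilon T$ for linear objectives requires path-length $\Omega((n+P)/\varepsilon)$. Approximate regret might leave some reward with which to pay for movement. At the ratio $1/2$, however, no fixed fraction of the reward is available, since every larger constant ratio requires exponentially many queries (Feige et al., 2011).

### 1.1 Our Contributions

We answer the question affirmatively, up to logarithmic factors. Table 1 summarizes the results.

Table 1: Expected tracking regret and expected path-length of the player. Here $L=\ln(1/\varepsilon)$, and maximization uses the ratio $1/2$.

| Problem setting | Algorithm | Regret | Player's path-length |
|---|---|---|---|
| Unconstrained maximization | Matsuoka et al. (2021) | $\tilde O(\sqrt{nT(n+P)})$ | $\Theta(nT)$ |
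| Unconstrained maximization | **Algorithm 1** (Theorem 1) | $O(\varepsilon T+(n+P)L^4)$ | $O((n+P)L^5)$ |
| Unconstrained maximization | Any (Theorem 2) | at most $\varepsilon T$ | $\Omega((n+P)L)$ |
| Unconstrained minimization | Any (Theorem 3) | at most $\varepsilon T$ | $\Omega((n+P)/\varepsilon)$ |

- We give a polynomial-time algorithm that achieves $1/2$-tracking regret $O(\sqrt{T(n+P)})$ with path-length $\tilde O(n+P)$. A smaller $\varepsilon$ makes both quantities $\tilde O(n+P)$.
- We show that the path-length bound is optimal up to the power of $L$, even among algorithms with unlimited computation.
- We prove an inequality for nonnegative submodular functions (Lemma 3) that supplies, in every round, a surplus proportional to the player's movement. Its proof rests on a stability property: an instance on which the factor $1/2$ is nearly tight must be nearly quadratic.

### 1.2 Related Work

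The offline ratio $1/2$ is achieved by the double greedy algorithm of Buchbinder et al. (2015). Roughgarden and Wang (2018) obtained static $1/2$-regret $O(n\sqrt T)$, and Harvey et al. (2020) improved it to $O(\sqrt{nT})$. These results, like the tracking bounds of Matsuoka et al. (2021), do not constrain the player's movement.

For linear objectives, learning with few changes has been studied by Kalai and Vempala (2005), Geulen et al. (2010), and Altschuler and Talwar (2018). Our Theorem 3 adapts the block construction from this literature. Blum and Burch (2000) paid for movement with a multiplicative loss in performance, and Mhaisen and Iosifidis (2026) studied dynamic regret with switching costs for convex losses. For monotone submodular functions, Dütting et al. (2024) and Buchbinder et al. (2025) bounded the number of changes in models where the current objective is known before the set is selected.

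The closest precedent for Lemma 3 is due to Li et al. (2020). They showed that if a uniformly random set has ratio below $1/2-\delta$, then ratio $1/2+\Omega(\delta^2)$ is attainable. We need a surplus of first order. Our proof uses the local inequalities of Feige et al. (2011), a continuous form of double greedy (see Chen et al., 2019), and a differential inequality in the style of measured continuous greedy (Feldman et al., 2011). The two parts of our rounding resemble the directed-cut roundings of Trevisan (1998) and Halperin and Zwick (2001). The update is mirror descent with the hyperbolic entropy of Ghai et al. (2020).

## 2 PROBLEM SETTINGS

The player is given $n$, $T$, and an integer $P\ge0$. An oblivious adversary fixes submodular functions $f_1,\dots,f_T\colon2^{[n]}\to[0,1]$. In round $t$, the player selects $X_t$ and then receives an evaluation oracle for $f_t$. We consider

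$$R_T^{(1/2)}=\frac12\sum_{t=1}^Tf_t(X_t^*)-\sum_{t=1}^Tf_t(X_t),\qquad M_T=\sum_{t=1}^{T-1}|X_t\triangle X_{t+1}|,$$

where the comparator sequence satisfies $\sum_t|X_t^*\triangle X_{t+1}^*|\le P$. For minimization, the regret is $R_T=\sum_t(f_t(X_t)-f_t(X_t^*))$.

Obliviousness is necessary. An adversary who sees $X_{t-1}$ can select a directed edge $f_t(X)=\mathbb 1[i\in X,\ j\notin X]$ with $f_t(X_{t-1})=0$. The player then earns at most $M_T+1$, while some fixed set earns at least $T/4$.

Products and inequalities between vectors are entrywise, and $z^\pm$ denotes the positive or negative part of $z$. We write $\chi_A$ for the indicator vector of $A$. We also encode a set by its sign vector $o\in\{\pm1\}^n$ and write $f(o)$ for its value. All constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute.

## 3 PRELIMINARIES

### 3.1 Multilinear Extension

Fix a submodular $f\colon 2^{[n]}\to[0,1]$. For $x\in[-1,1]^n$, let $F(x)$ be the expected value of a set containing each $i$ independently with probability $(1+x_i)/2$. We use three standard properties.

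- **(P1)** If $x\le y$, then $\nabla F(x)\ge\nabla F(y)$.
- **(P2)** $F$ is concave along every nonnegative direction.
- **(P3)** $F(x+a+b)-F(x+a)-F(x+b)+F(x)$ is nonpositive if $a,b\ge0$ or $a,b\le0$. It is nonnegative if $a\ge0\ge b$.

On $[0,1]^n$, the function $G(r)=F(r)+F(-r)$ has the same properties, and $\nabla G\le0$. Define

$$\gamma(B)=G(\mathbf1-\chi_B)\in[0,2],\qquad \kappa(B)=\gamma(B)-\gamma(\emptyset).$$

Both are monotone in $B$, and $\kappa$ is subadditive by (P3).

We call a vector $v$ *tame* if $\sum_{i\in B}|v_i|=O(\gamma(B))$ for all $B\subseteq[n]$. Tameness is preserved by averaging, by sums of boundedly many terms, and by bounded entrywise scaling.

**Lemma 1.** *(a) For $x\le y$, the vector $(y-x)\int_0^1|\nabla F(x+t(y-x))|\,dt$ is tame. (b) If $\|x\|_\infty\le3/4$, then $\nabla F(x)$ is tame.*

*Proof.* Round the points of the segment with fixed independent uniform thresholds, obtaining a random increasing chain of sets. The sum over $B$ in (a) is at most the expected sum of the absolute marginal values of the items of $B$ that enter the chain. Let $S,S'\subseteq B$ be those with positive and negative marginal values, respectively. By submodularity and nonnegativity, this sum is at most $f(S)+f([n]\setminus S')$.

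A uniformly random set achieves at least a quarter of the maximum of a nonnegative submodular function (Feige et al., 2011). Applying this on the ground set $B$ to $f(\cdot)$ and $f([n]\setminus\cdot)$ gives the bound $4\gamma(B)$.

For (b), apply (a) between $x-\frac14\mathbf1$ and $x+\frac14\mathbf1$. By (P1), $|\partial_iF|\ge|\partial_iF(x)|$ on at least half of this segment. □

For $z\in[-1,1]^n$ and $\theta\ge0$, put

$$U_\theta=\{i:z_i>\theta\},\quad V_\theta=\{i:z_i<-\theta\},\quad B_\theta=U_\theta\cup V_\theta,\quad w_\theta=\chi_{U_\theta}-\chi_{V_\theta}.$$

Every tame $v$ satisfies

$$\sum_i|z_i||v_i|=O(K(z)),\qquad\text{where } K(z)=\int_0^1\gamma(B_\theta)\,d\theta.\tag{1}$$

### 3.2 Continuous Double Greedy

Fix $z\in[-1,1]^n$ and $o\in\{\pm1\}^n$, and let $q=z/2$. For $r\in[0,1]^n$, define

$$x_r=q-r(\mathbf1+q),\qquad y_r=q+r(\mathbf1-q),$$
$$\Pi(r)=F(q+r(o-q))+\tfrac12\big(F(x_r)+F(y_r)\big).$$

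Thus $\Pi(\mathbf1)=f(o)+\gamma(\emptyset)/2$ and $\Pi(0)=2F(z/2)$.

**Lemma 2.** *Let $r'\le r$ and $r(t)=r+t(r'-r)$. Put $a(t)=\nabla F(x_{r(t)})$ and $b(t)=\nabla F(y_{r(t)})$, so that $a\ge b$. Then*

$$\Pi(r)-\Pi(r')\le\langle v,o-z\rangle-\int_0^1\langle q^2(r-r'),a-b\rangle\,dt,$$

*where $v=\frac12(r-r')\int_0^1\big((\mathbf1-q)a+(\mathbf1+q)b\big)dt$ is tame and independent of $o$.*

*Proof.* The point $q+r(o-q)$ lies between $x_r$ and $y_r$. Hence, along the segment, (P1) gives

$$\begin{aligned}\partial_i\Pi&\le\tfrac{1+o_i}2(1-q_i)a_i-\tfrac{1-o_i}2(1+q_i)b_i-\tfrac{1+q_i}2a_i+\tfrac{1-q_i}2b_i\\&=\tfrac12(o_i-z_i)\big((1-q_i)a_i+(1+q_i)b_i\big)-q_i^2(a_i-b_i).\end{aligned}$$

Integration proves the inequality. Tameness follows from Lemma 1(a), since $1\pm q_i\in[1/2,3/2]$. □

## 4 PROPOSED ALGORITHM

**Theorem 1.** *Let $\varepsilon\in(0,1/3]$ and $L=\ln(1/\varepsilon)$. For every comparator sequence of path-length at most $P$, Algorithm 1 satisfies*

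$$\mathbb E\big[R_T^{(1/2)}\big]=O\big(\varepsilon T+(n+P)L^4\big),\qquad \mathbb E[M_T]=O\big((n+P)L^5\big).$$

### 4.1 Rounding with a Linear Surplus

The rounding has parameters $\delta=\Theta(L^{-2})$ and $p_0\le\delta$, which are fixed in Appendix A. Given $z\in[-1,1]^n$, set $x=z/2$ with probability $1-p_0$. Otherwise, make a *jump*: set $x=\xi w_\theta$, where $\xi$ is a uniform sign and $\theta$ is uniform on $[0,\delta]$. Output

$$X(z)=\{i:\zeta_i\le x_i\},$$

where the $\zeta_i$ are independent and uniform on $[-1,1]$.

All these random choices are made once and are shared by all $z$. Since $\int_0^\delta\|w_\theta(z)-w_\theta(z')\|_1d\theta\le\|z-z'\|_1$, we have

$$\mathbb E|X(z)\triangle X(z')|\le\|z-z'\|_1.\tag{2}$$

The next lemma is the main technical result. Its proof is given in Appendix A.

**Lemma 3.** *There are an absolute constant $C_0\ge1$ and a number $\beta=\Theta(L^{-3})$, $\beta\le1$, with the following property. Given $f$ and $z$, a randomized polynomial-time procedure returns $g$ with $\|g\|_1\le C_0$ such that, with probability at least $1-\varepsilon/T$,*

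$$f(o)\le2\,\mathbb E f(X(z))+\langle g,o-z\rangle-\beta\sum_i|z_i||g_i|+C_0\varepsilon\quad\text{for all }o\in\{\pm1\}^n.\tag{3}$$

A single directed edge $(i,j)$ shows where the surplus comes from. Here $f(o)=\frac12(1+\min\{o_i,-o_j\})$, and $2F(z/2)=\frac12+\frac14(z_i-z_j)$ to first order. Choosing the better of the two linear upper bounds on $f$ gives a surplus of $|z_i+z_j|/4$. This vanishes when $z_i=-z_j$. In that case, a jump with $\theta<|z_i|$ cuts the edge with probability $1/2$ instead of about $1/4$.

### 4.2 Mirror Descent with a Rising Price of Movement

The algorithm moves coordinate $i$ by roughly $|z_i||g_i|/\lambda$, so the surplus in (3) is proportional to $\lambda$ times the movement. Whenever a fixed amount of movement has been spent, the accumulated surplus pays for doubling $\lambda$.

**Algorithm 1** Online unconstrained submodular maximization with a short path

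**Require:** $n$, $T$, $P$, and $\varepsilon$.

1. Set $\Lambda=\operatorname{arsinh}(1/\varepsilon)$, $Q=3\Lambda(n+P)$, and $\lambda=\lambda_0=\max\{6C_0/\beta,\ \varepsilon T/Q\}$.
2. Set $u_1=z_1=0$, draw the randomness for $X(\cdot)$, and start the first phase.
3. For $t=1,\dots,T$:
   - Output $X_t=X(z_t)$ and receive $f_t$.
   - Compute $g_t$ from $(f_t,z_t)$ by Lemma 3, using fresh randomness.
   - Let $u_{t+1}$ be $u_t+g_t/\lambda$ clipped to $[-\Lambda,\Lambda]^n$.
   - Set $z_{t+1}=\varepsilon\sinh(u_{t+1})$ and $m_t=\|z_{t+1}-z_t\|_1$.
   - If the sum of $m_s$ over the current phase is at least $12Q/\beta$, double $\lambda$ and start a new phase.

*Proof of Theorem 1.* Each coordinate of $u_t$ changes by at most $|g_{ti}|/\lambda\le1$. Over such a step $\cosh$ changes by a factor of at most $3$, and $\varepsilon\cosh u_{ti}\le|z_{ti}|+\varepsilon$. Therefore

$$\lambda m_t\le3\sum_i|z_{ti}||g_{ti}|+3C_0\varepsilon\le4C_0.\tag{4}$$

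We first bound the path-length. By (4), a phase can be completed only if $\lambda\le C_0T/Q$. Since $\lambda_0\ge\varepsilon T/Q$, there are $O(L)$ phases. Each has movement at most $12Q/\beta+1$. The sequence $(z_t)$ is independent of the rounding randomness, so (2) gives $\mathbb E[M_T]=O(LQ/\beta)=O((n+P)L^5)$.

We next bound the regret. Let $o_t$ encode $X_t^*$, and put $\Psi(u)=\varepsilon\sum_i\cosh u_i$. We have

$$\begin{aligned}\lambda^{-1}\langle g_t,o_t-z_{t+1}\rangle&\le\langle u_{t+1}-u_t,o_t-z_{t+1}\rangle\\&\le\langle u_{t+1}-u_t,o_t\rangle+\Psi(u_t)-\Psi(u_{t+1}).\end{aligned}$$

The first inequality holds because a coordinate clipped at $\pm\Lambda$ has $z_{t+1,i}=\pm1$. The second follows from the convexity of $\Psi$. Summation by parts within one phase yields

$$\sum_t\langle g_t,o_t-z_{t+1}\rangle\le\lambda\big(2\Lambda(n+P)+n\big)\le\lambda Q.\tag{5}$$

Suppose that (3) holds in all rounds. We have $\langle g_t,z_{t+1}-z_t\rangle\le C_0m_t\le\beta\lambda m_t/6$. Together with (3) and (4), this gives

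$$f_t(o_t)-2\,\mathbb E[f_t(X_t)\mid z_t]\le\langle g_t,o_t-z_{t+1}\rangle-\frac{\beta\lambda m_t}6+2C_0\varepsilon.$$

By (5), the first two terms on the right sum to at most $-\lambda Q$ in a completed phase, and to at most $\lambda Q$ in the last phase. As $\lambda$ doubles between phases, their total is at most $\lambda_0Q=O(\varepsilon T+(n+P)L^4)$. The last term contributes $O(\varepsilon T)$. Finally, (3) fails in some round with probability at most $\varepsilon$, which adds at most $\varepsilon T$ to the expected regret. □

### 4.3 Time Complexity

The running time is dominated by Lemma 3, which estimates polynomially many values and partial derivatives of $F$ by sampling. Each round takes $\mathrm{poly}(n,1/\varepsilon,\log T)$ arithmetic operations and oracle calls.

## 5 LOWER BOUNDS

Both theorems below hold without computational restrictions. In each, the regret guarantee is assumed for all objective sequences and all comparators of path-length at most $P$.

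**Theorem 2.** *Let $n\ge3$, and let $(n+P)/T\le\varepsilon\le\varepsilon_0$ for a sufficiently small constant $\varepsilon_0$. Every maximization algorithm with $\mathbb E[R_T^{(1/2)}]\le\varepsilon T$ has $\mathbb E[M_T]=\Omega((n+P)\log(1/\varepsilon))$ on some sequence.*

*Proof.* Form $\lfloor n/3\rfloor$ disjoint triples, and let $N=\lfloor n/3\rfloor+\lfloor P/2\rfloor$. Stage $j\ge1$ consists of $N$ blocks of length $\ell_j=25^j\lceil\varepsilon T/N\rceil$. Throughout block $k$, the objective is an independently drawn uniform directed edge in triple number $\min\{k,\lfloor n/3\rfloor\}$. There is room for $\Omega(\log(1/\varepsilon))$ stages. All remaining objectives are zero.

Suppose that every objective after stage $j$ is replaced by zero. A comparator of path-length at most $P$ can cut all edges of stage $j$ and earn $N\ell_j$. The player earns at most $N\ell_j/24$ in earlier stages. Its first set in a block cuts that block's edge with probability at most $1/3$. Hence it earns at most $\ell_j(N/3+M^{(j)})$ in stage $j$, where $M^{(j)}$ is its expected movement within the blocks of that stage. It follows that

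$$\ell_j\big(N/8-M^{(j)}\big)\le\varepsilon T\le N\ell_j/25,$$

so $M^{(j)}\ge N/12$. Since $M^{(j)}$ does not depend on later objectives, we may sum over $j$ on the untruncated sequence. □

**Theorem 3.** *Let $\sqrt{(n+P)/T}\le\varepsilon\le1/16$. Every minimization algorithm with $\mathbb E[R_T]\le\varepsilon T$ has $\mathbb E[M_T]=\Omega((n+P)/\varepsilon)$ on some sequence of modular functions.*

*Proof.* Let $N=n+P$, $k=\lfloor(16\varepsilon)^{-2}\rfloor$, and $\ell=\lfloor T/(Nk)\rfloor\ge T/(2Nk)$. Use $N$ segments, each consisting of $k$ blocks of length $\ell$, followed by zero objectives. Segment $j$ concerns the item $i=\min\{j,n\}$. In each block, a fair coin selects the loss $\mathbb 1[i\in X]$ or $\mathbb 1[i\notin X]$.

The comparator makes the better choice for each segment. By Khintchine's inequality, its expected loss is at most $N\ell(k/2-\sqrt{k/8})$. The player's expected loss is at least $\ell(Nk/2-\mathbb E[M_T])$. Thus $\mathbb E[M_T]\ge N\sqrt{k/8}-2\varepsilon Nk=\Omega(N/\varepsilon)$. □

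## 6 CONCLUSION

For unconstrained submodular maximization, an efficient player can track comparators at the ratio $1/2$ while moving only $\tilde O(n+P)$ in expectation. For minimization, the required movement grows at least in inverse proportion to the average regret.

The optimal power of $\log(1/\varepsilon)$, which lies between one and five, remains open. Our argument also does not cover size-constrained monotone maximization at the exact ratio $1-1/\mathrm e$.

## A PROOF OF LEMMA 3

The quadratic surplus in Lemma 2 suffices for large coordinates. In Sections A.1–A.3 we therefore assume $\|z\|_\infty\le\delta=\eta^2$, and we write $K=K(z)$. We show that any large deviation of $F$ from quadratic behavior gives a surplus. When there is no such deviation, the directed-edge argument of Section 4.1 can be carried out for $F$.

### A.1 Certificates

Let $\hat F(x)=F(x)-F(0)-\langle\nabla F(0),x\rangle$. It satisfies (P1)–(P3) and Lemma 1, with $\gamma$ still defined from $F$. Its gradient is nonpositive on $[0,1]^n$ and nonnegative on $[-1,0]^n$, and $\hat F\le0$ on both cubes.

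For a sign vector $o$ and $r\in[0,1]^n$, define

$$H(a,b)=\hat F(ao^++bo^-),\qquad h_r=H(r,-r),\qquad \sigma_r=-h_r-\tfrac12\big(\hat F(r)+\hat F(-r)\big).$$

Write $\sigma=\sigma_{\mathbf1}$. The definitions give

$$f(o)=2F(z/2)+\langle\nabla F(0),o-z\rangle-2\hat F(z/2)-\tfrac12\gamma(\emptyset)-\sigma.\tag{6}$$

By (P2), $h_r+\hat F(r)\le2H(r,0)\le0$ and $h_r+\hat F(-r)\le2H(0,-r)\le0$. The two left sides sum to $-2\sigma_r$. Consequently,

$$\sigma_r\ge0,\qquad-2\sigma_r\le h_r+\hat F(\pm r)\le0,\qquad-\sigma_r\le H(r,0)\le0.\tag{7}$$

Let $\Phi(p)=\hat F(p)-\hat F(-p)$. Lemma 2, applied with $0$ in place of $z$, gives

$$\sigma_r\le\sigma+\langle v^r,o\rangle,\qquad v^r=\tfrac12(\mathbf1-r)\int_0^1\nabla\Phi\big(r+t(\mathbf1-r)\big)dt,\tag{8}$$

and $v^r$ is tame.

A *certificate* is a pair $(\Delta,v)$, with $v$ tame, such that $\Delta\le\sigma+\langle v,o\rangle$ for every $o$. Its *value* is $s=\Delta-\langle v,z\rangle$. It allows us to bound $-\sigma$ in (6) by $\langle v,o-z\rangle-s$.

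Our first certificates come from rays. Fix $r$, and for $\tau\in[-1,1]$ put

$$\phi(\tau)=\hat F(\tau r),\qquad \ell(\tau)=\langle ro,\nabla\hat F(\tau r)\rangle,\qquad e(\tau)=\phi(\tau)+\tau^2h_r.$$

For $\tau\in[0,1]$, two applications of (P2) give

$$\tfrac{1+\tau}2h_r+\tfrac{1-\tau}2\phi(-1)\le H(\tau r,-r)\le\phi(\tau)-\tfrac{1+\tau}2\big(\phi'(\tau)-\ell(\tau)\big).$$

With $\omega(\tau)=2/(1+\tau)^2\in[1/2,2]$, this rearranges to

$$(\omega e)'\le\omega\ell-\omega\,\frac{1-\tau}{1+\tau}\,e(-1).\tag{9}$$

We have $e(0)=0$, $e(1)+e(-1)=-2\sigma_r$, and $\int_0^1\omega\frac{1-\tau}{1+\tau}d\tau=\frac12$. Integrating (9) therefore gives $\sigma_r+\int_0^1\omega(\tau)\ell(\tau)d\tau\ge0$. Replacing $(F(x),o)$ by $(F(-x),-o)$ gives the same inequality with $\ell(-\tau)$. By (8), for every $W\subseteq[n]$ and either sign,

$$\Big(0,\ \ v^{\chi_W}+\chi_W\int_0^1\omega(\tau)\nabla\hat F(\pm\tau\chi_W)\,d\tau\Big)\quad\text{is a certificate.}\tag{10}$$

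### A.2 Deviations from Quadratic Behavior

From now on, a set used as an argument or subscript of $\hat F$, $H$, $h$, or $\sigma$ stands for its indicator vector. Let $\mathcal W$ consist of the sets $\{i:z_i\in I\}$ for intervals $I$, together with their complements. It has $O(n^2)$ members. Define

$$J_\theta=F(w_\theta)+F(-w_\theta)-2F(0),$$
$$S_\theta=-\hat F(U_\theta)-\hat F(-U_\theta)-\hat F(V_\theta)-\hat F(-V_\theta),\qquad \Gamma_\theta=J_\theta+2S_\theta.$$

Here $S_\theta\ge0$, and $J_\theta+S_\theta\ge0$ by (P3), so $\Gamma_\theta\ge0$. Lemma 1(a) gives $|J_\theta|=O(\gamma(B_\theta))$.

We call each of the following numbers a *defect*. None of them depends on $o$.

- **(D1)** $\pm\big(\hat F(\tau r)-\tau^2\hat F(r)\big)$, where $\tau\in[-1,1]$ and $r=\chi_{A'}+(a\mathbf1+bd/\delta)\chi_A$. Here $A,A'\in\mathcal W$ are disjoint, $d\in\{z^+,z^-\}$, $a,b\ge0$, and $a+b\le1$.
- **(D2)** $\hat F(U\cup V)+\hat F(U\cup Y)+\hat F(V\cup Y)-\hat F(U)-\hat F(V)-\hat F(Y)-\hat F([n])$, where $U,V,Y\in\mathcal W$ partition $[n]$.
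- **(D3)** $-\hat F(B_\theta)-24\Gamma_\theta$, where $\theta\in[0,\delta]$.

**Lemma 4.** *For every defect $\Delta$, there is an explicit $v$ such that $(\Delta/13,v)$ is a certificate.*

*Proof.* Write $\mathrm{lin}$ for a term $\langle v,o\rangle$ in which $v$ is tame and independent of $o$. By (8) and $\sigma\ge0$, it suffices to bound $\Delta$ by $\mathrm{lin}$ plus a nonnegative combination of terms $\sigma_r$ with total weight at most $13$.

*(D1).* By (7), $-e(-1)\le2\sigma_r$ and $e(-1)\le0$. Integrating (9) over $[0,\tau]$ and over $[\tau,1]$ gives $\pm e(\tau)\le2\sigma_r+\mathrm{lin}$ for $\tau\in[0,1]$. Reflection gives the same for negative $\tau$. Since $\phi(\tau)-\tau^2\phi(1)=e(\tau)-\tau^2e(1)$, the defect is at most $4\sigma_r+\mathrm{lin}$.

*(D2).* By (P2) and (P3),

$$\begin{aligned}
h_{[n]}&\le\textstyle\sum_{A\in\{U,V,Y\}}H([n],-A)-2H([n],0),\\
H([n],-U)&\le H(U\cup V,-U)+H(U\cup Y,-U)-h_U,\\
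H(U\cup V,-U)+H(U\cup V,-V)&\le-H(U\cup V,U)-H(U\cup V,V)\\
&\le-\hat F(U\cup V)-H(U\cup V,0).
\end{aligned}$$

Combine these with their versions for permuted $U,V,Y$, and apply (7). The defect is at most

$$4\sigma+\sigma_{U\cup V}+\sigma_{U\cup Y}+\sigma_{V\cup Y}+2(\sigma_U+\sigma_V+\sigma_Y).$$

*(D3).* We omit the subscript $\theta$. For $a,b\in[0,1]$, the quantity $\hat F(a\chi_U-b\chi_V)-\hat F(a\chi_U)-\hat F(-b\chi_V)$ is nonnegative and nondecreasing in $a$ and $b$. So is its counterpart with $U$ and $V$ exchanged. At $a=b=1$, the two sum to $J+S$. Hence all values $\hat F(\pm(a\chi_U-b\chi_V))$ lie in $[-S,J+S]$, an interval of length $\Gamma$.

Let $p=\frac14\chi_U-\frac34\chi_V$ and $p'=\frac14\chi_V-\frac34\chi_U$. Taking backward steps of length $1/4$ and using (P2), we find that $\langle\chi_U,\nabla\hat F(p)\rangle$ and $\langle\chi_V,\nabla\hat F(p)\rangle$ are at most $4\Gamma$. Since $o^+=(\mathbf1+o)/2$,

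$$H(B,p)\le\hat F(p)+\langle(\chi_B-p)o^+,\nabla\hat F(p)\rangle\le6\Gamma+\mathrm{lin}.$$

The same holds for $p'$. On the other hand, (P3), (P2), and (7) give in turn

$$\begin{aligned}H(B,p)+H(B,p')&\ge H(B,\tfrac14\chi_B)+H(B,-\tfrac34\chi_B)\\&\ge\tfrac54h_B+\tfrac34\hat F(B)\ \ge\ -\tfrac12\hat F(B)-\tfrac52\sigma_B.\end{aligned}$$

Thus the defect is at most $5\sigma_B+\mathrm{lin}$. □

### A.3 The Surplus for Small Coordinates

Let $\mathcal C$ consist of the certificates (10) for $W\in\mathcal W$ and the certificates of Lemma 4. In (D1), restrict $a,b,\tau$ to a grid of mesh $\Theta(\varepsilon/n)$, so that every defect is within $\varepsilon$ of a listed one. Then $|\mathcal C|=\mathrm{poly}(n,1/\varepsilon)$.

**Lemma 5.** *There are absolute constants $c_2,c_3\in(0,1]$ such that the following holds for $\mu=c_2/L$ and $\eta=c_1/L$, whenever $c_1>0$ is a sufficiently small constant. Some certificate in $\mathcal C$ has a value $s$ satisfying*

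$$s+2\hat F(z/2)+\tfrac12\gamma(\emptyset)+\mu\int_0^\delta J_\theta\,d\theta\ge\frac{c_3K}L-\varepsilon.\tag{11}$$

*Proof.* Let $\Delta^*\ge0$ be the supremum of all defects. By Lemma 4 and (1), some listed certificate has value at least $\Delta^*/13-O(K)-\varepsilon$. Both $|\hat F(z/2)|$ and $\int_0^\delta|J_\theta|d\theta$ are $O(K)$. Hence (11) holds if $\Delta^*>C_1K$, for a suitable absolute constant $C_1$.

For the rest of the proof, assume $\Delta^*\le C_1K$.

**Step 1: the linearization error is small.** Let $r=z^\pm/(2\delta)$. By (P2), (D1), and Lemma 1(b),

$$\hat F(\pm\delta r)\ge\eta\hat F(\pm\eta r)\ge\eta\big(\delta\hat F(r)-\Delta^*\big)\ge-O(\eta K).$$

Therefore (P3) gives

$$\hat F(z/2)\ge\hat F(z^+/2)+\hat F(-z^-/2)\ge-O(\eta K).\tag{12}$$

**Step 2: the odd part has a small gradient.** Let $A,A'\in\mathcal W$ be disjoint, and put $p_t=t\chi_A+\chi_{A'}$ and $d=z^\pm\chi_A$. We claim that

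$$\int_0^1|\langle d,\nabla\Phi(p_t)\rangle|\,dt=O(\eta K).\tag{13}$$

The function $k(t)=-\langle d,\nabla G(p_t)\rangle$ is nonnegative and nondecreasing, and it bounds the integrand. For $t\le1-\eta$, the segment from $p_t$ to $p_t+d/\eta$ lies between $p_t$ and $p_{t+\eta}$. By (P1), on this segment $\langle d,\nabla\Phi\rangle$ differs from its initial value by at most $k(t+\eta)-k(t)$. At both endpoints, $|\Phi|\le\Delta^*$ by (D1). Thus

$$|\langle d,\nabla\Phi(p_t)\rangle|\le2\eta\Delta^*+k(t+\eta)-k(t).$$

It follows that the integral in (13) is at most $2\eta\Delta^*+2\int_{1-\eta}^1k(t)\,dt$.

Decomposing $d$ into level sets, and using (P1) and $\nabla G\le0$, we obtain

$$\int_{1-\eta}^1k(t)\,dt\le\int_0^\delta\big(G(\mathbf1-\eta\chi_{B_\theta})-G(\mathbf1)\big)d\theta.$$

For $B=B_\theta$, (P3) and (D1) imply

$$\begin{aligned}G(\mathbf1-\chi_B)-G(\mathbf1-\eta\chi_B)&\ge G\big((1-\eta)(\mathbf1-\chi_B)\big)-G\big((1-\eta)\mathbf1\big)\\&\ge(1-\eta)^2\kappa(B)-O(\Delta^*).\end{aligned}$$

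Hence $G(\mathbf1-\eta\chi_B)-G(\mathbf1)\le2\eta\kappa(B)+O(\Delta^*)$. Integrating over $\theta$ proves (13).

Now define

$$I(W)=-\int_0^1\omega(\tau)\langle z\chi_W,\nabla\hat F(\tau\chi_W)\rangle\,d\tau,\qquad I^*=\max_{W\in\mathcal W}|I(W)|.$$

Apply (13) with $(A,A')=([n]\setminus W,W)$ and with $(W,\emptyset)$. The two certificates (10) then have values within $O(\eta K)$ of $I(W)$ and $-I(W)$, respectively. So some listed certificate has

$$s\ge I^*-O(\eta K).\tag{14}$$

It remains to bound $K$ in terms of $I^*$ and the jumps.

**Step 3: coordinates of the same sign.** Since $z^+=\int_0^\delta\chi_{U_\theta}d\theta$ and $\omega\ge1/2$, (P1) gives

$$I(U_0)\ge-\frac12\int_0^\delta\!\!\int_0^1\langle\chi_{U_\theta},\nabla\hat F(\tau\chi_{U_\theta})\rangle\,d\tau\,d\theta=-\frac12\int_0^\delta\hat F(U_\theta)\,d\theta.$$

The analogous bound holds for $-I(V_0)$. Using (D1) with $\tau=-1$, we conclude that

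$$\int_0^\delta S_\theta\,d\theta\le8I^*+2\delta\Delta^*.\tag{15}$$

**Step 4: coordinates at different scales.** Fix $\theta\in(0,\delta]$. Let $U=U_\theta$, $V=V_{\theta/24}$, and $Y=[n]\setminus(U\cup V)$. Put

$$D(\tau)=\hat F(\tau\chi_Y)-\hat F(\tau\chi_{U\cup Y}).$$

Then $D'=a+b$, where

$$a(\tau)=-\langle\chi_U,\nabla\hat F(\tau\chi_{U\cup Y})\rangle,\qquad b(\tau)=\langle\chi_Y,\nabla\hat F(\tau\chi_Y)-\nabla\hat F(\tau\chi_{U\cup Y})\rangle.$$

Both are sums of nonnegative terms, so $\int_0^1b\le D(1)$. By (P2), $a\ge D$, and hence $\int_0^1a\ge D(1)/3-2\Delta^*$ by (D1). Since $z_i>\theta$ on $U$ and $z_i\ge-\theta/24$ on $Y$,

$$2I^*\ge I(U\cup Y)-I(Y)\ge\frac\theta2\int_0^1a-\frac\theta{12}\int_0^1b\ge\frac{\theta D(1)}{12}-\theta\Delta^*.\tag{16}$$

Next, (D1) and (D2) give

$$\begin{aligned}\kappa(U)&\le2\big(\hat F(V\cup Y)-\hat F([n])\big)+2\Delta^*\\&\le2D(1)-2\hat F(U\cup V)+4\Delta^*.\end{aligned}$$

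By (D3), $-\hat F(U\cup V)\le-\hat F(B_{\theta/24})\le24\Gamma_{\theta/24}+\Delta^*$. Together with (16), this yields

$$\kappa(U_\theta)\le48I^*/\theta+48\Gamma_{\theta/24}+O(\Delta^*).\tag{17}$$

Replacing $z$ by $-z$ gives the same bound for $\kappa(V_\theta)$.

**Step 5: summing over scales.** We have $K=\gamma(\emptyset)+\int_0^\delta\kappa(B_\theta)d\theta$, and values $\theta\le\varepsilon$ contribute at most $2\varepsilon$. For the remaining values, use subadditivity of $\kappa$, (17), $\Gamma_\theta\ge0$, and (15). For an absolute constant $C_2\ge2304$, we obtain

$$K\le\gamma(\emptyset)+2\varepsilon+C_2LI^*+2304\int_0^\delta J_\theta\,d\theta+O(\delta K).$$

Divide by $C_2L$, and apply (12) and (14). This proves (11) with $c_2=2304/C_2$ and $c_3=1/(2C_2)$, provided that $c_1$ is small enough. □

### A.4 Completing the Proof

Now let $z\in[-1,1]^n$ be arbitrary, and put $K_{\mathrm{hi}}=\int_\delta^1\gamma(B_\theta)d\theta$. Let $\tilde z$ be $z$ clipped to $[-\delta,\delta]^n$. Clipping does not change $J_\theta$ for $\theta<\delta$. It changes $K(z)$, $F(z/2)$, and the inner product with any tame vector by $O(K_{\mathrm{hi}})$. Applying (6) and Lemma 5 to $\tilde z$ therefore gives a tame $g'$ such that, for all $o$,

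$$f(o)\le2F(z/2)+\mu\int_0^\delta J_\theta\,d\theta+\langle g',o-z\rangle-\frac{c_3K(z)}L+O(K_{\mathrm{hi}})+\varepsilon.\tag{18}$$

To absorb $K_{\mathrm{hi}}$, apply Lemma 2 from $\mathbf1$ to $\mathbf1-\chi_{B_\theta}$, and then from there to $0$. On the first segment, for $t\le2/3$, the vector $p=\mathbf1-\frac32t\chi_{B_\theta}$ satisfies $x_{r(t)}\le-p$ and $y_{r(t)}\ge p$. Thus $a-b\ge-\nabla G(p)$. Since $q_i^2\ge\theta^2/4$ on $B_\theta$, the integral in Lemma 2 is at least $\theta^2\kappa(B_\theta)/6$.

Average over $\theta\in[\delta,1]$ with density $\delta/((1-\delta)\theta^2)$, and include the term $\gamma(\emptyset)/2$ from $\Pi(\mathbf1)$. This gives a tame $g''$ such that, for all $o$,

$$f(o)\le2F(z/2)+\langle g'',o-z\rangle-\delta K_{\mathrm{hi}}/6.\tag{19}$$

Combine (18) and (19) with weights $\rho$ and $1-\rho$, where $\rho$ is a sufficiently small constant multiple of $\delta$. The terms involving $K_{\mathrm{hi}}$ then have a nonpositive sum. Set $g=\rho g'+(1-\rho)g''$ and $p_0=\rho\mu\delta$. By the definition of the rounding,

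$$2\,\mathbb Ef(X(z))=2F(z/2)+\rho\mu\int_0^\delta J_\theta\,d\theta+2p_0\big(F(0)-F(z/2)\big).$$

The last term is $O(\rho\mu\delta K(z))$ in absolute value. For small $c_1$, it follows that

$$f(o)\le2\,\mathbb Ef(X(z))+\langle g,o-z\rangle-\frac{c_3\rho}{2L}K(z)+\varepsilon.$$

Since $g$ is tame, $\|g\|_1=O(1)$, and (1) gives (3) with $\beta=\Theta(\rho/L)=\Theta(L^{-3})$.

Finally, we describe the computation. Each number $\Delta$ in $\mathcal C$, each coordinate of a vector in $\mathcal C$, and each coordinate of $\nabla F(0)$ and $g''$ is the mean of a bounded random variable that can be sampled with $O(1)$ oracle calls. By Hoeffding's inequality, $\mathrm{poly}(n,1/\varepsilon,\log T)$ samples estimate all of them to accuracy $\varepsilon/n$ with probability at least $1-\varepsilon/T$.

The procedure selects the certificate of largest estimated value for $\tilde z$ and forms $g$ from the estimates. The estimation errors add only $O(\varepsilon)$ to (3). If the result has norm greater than $C_0$, which for large $C_0$ happens only when estimation fails, the procedure returns $0$. □
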